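# Demand That Is Almost Gross-Substitute Locally but Not Globally

Claude

*Autonomous unpublished manuscript*

**Abstract.** Segal-Halevi, Hassidim and Aumann (2016) showed that the demand of a gross-substitute (GS) agent flows towards items with smaller price-increases, and suggested detecting complementarities by comparing demands at different prices. We prove that such comparisons can fail once a constant number of items per observation may be wrong, even if nearly exponentially many observations are compared at once. For every $\varepsilon\in(0,1)$ there are constants $C,c>0$ such that, for all large $m$, some valuation on $m$ items has two properties. Every $2^{m^{1-\varepsilon}}$ observations of its demand are explained by a single GS valuation up to $C$ items each. Yet, on a suitable larger list of observations, every GS valuation is wrong about $cm$ items on average. We also show that allowing one exception to the GS condition lets $m/3$ items of demand flow upwards.

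## 1. Introduction

An agent has the *gross-substitute (GS)* property if making some items more expensive never drives him away from the other items. The property was defined by Kelso and Crawford [11], and it is the standard condition for the existence of price-equilibria with indivisible items [7, 11].

Segal-Halevi, Hassidim and Aumann [15] showed that GS restricts the response to an arbitrary price-change. When the items are sorted by their price-increase, demand moves only towards the smaller increases. They call this *downward demand-flow (DDF)*, and one use they propose for it is detecting complementarities in field-data. With exact data, two well-chosen observations expose any non-GS agent.

Data on large bundles are seldom exact, and a complementarity that affects a few items out of many may be unimportant. This raises two questions about how far their theorem extends.

(a) If the GS condition holds up to a few items, does demand flow downwards up to a few items?

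(b) If demand flows downwards up to a few items, is it close to the demand of some GS agent? If not, does it help to replace DDF by a stronger condition that compares many price-vectors at once?

A simple example answers the first question.

**Example 1.1.** Carol needs $2n$ units of storage and values each of them at 1. There are $2n$ small boxes holding one unit each, and $n$ large boxes holding two units each. Whenever some prices rise, she has an optimal response that drops at most one box whose price did not change (Theorem 1).

When a small box costs $0.1$ and a large box costs $0.3$, she buys all the small boxes. Now let these prices rise by $0.2$ and $0.25$ respectively. She then buys all the large boxes instead. So $n$ items of demand, a third of all items, flow towards the larger price-increase. ∎

Carol, at least, is exposed by the DDF test. Our main result answers the second question, by constructing an agent who approximately passes this test and every other test of moderate size. For every fixed $\varepsilon\in(0,1)$ and all large $m$, with constants that depend only on $\varepsilon$:

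> **There is an agent, every $2^{m^{1-\varepsilon}}$ of whose choices fit one GS valuation up to $O(1)$ items each, although every GS valuation mispredicts some of his choices by $\Omega(m)$ items.**

Consider any test that rejects GS only when no GS valuation fits the data within this constant tolerance. It needs more than $2^{m^{1-\varepsilon}}$ observations to reject our agent, however the prices are chosen. The order $\Omega(m)$ is the largest possible. The bound also holds on average over a list of prices, and in this form the exponent $1-\varepsilon$ cannot be raised above 1 (Section 8).

Earlier work on approximate substitutability mostly measures errors in values. Roughgarden, Talgam-Cohen and Vondrák [14] study welfare maximization for valuations that are pointwise close to GS. Dobzinski et al. [3] study how well GS valuations approximate submodular ones. Nguyen and Vohra [13] relax GS by allowing improvement steps that involve several items, and obtain approximate equilibria.

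The closest results we know concern submodularity. Chierichetti, Dasgupta and Kumar [2] give a function that satisfies each submodular inequality up to an additive 1, and is $\Omega(\sqrt m)$-far from all submodular functions. Their local condition involves four bundles. Seshadhri and Vondrák [16] give partial functions whose minimal certificates of non-extendability are exponentially large, in a setting with exact values. Our result concerns demanded bundles, and combines a constant local error, a linear global error and a nearly exponential notion of "local".

We borrow several tools. The capacity constraints in Section 5, and the way we verify the matroid axiom, follow Balcan and Harvey [1]. Section 4 uses the deletion method of Erdős [4] and the parity-hashing of Hamming-distance protocols [10]. Placing many disjoint conflicts on the edges of a graph resembles lower bounds for monotonicity testing [5].

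## 2. Model and Notation

There is a set $M$ of $m$ indivisible items. A *valuation* is a weakly increasing function $u:2^M\to\mathbb R$. Prices are arbitrary real numbers, and the net-utility of a bundle is $u_p(X):=u(X)-p(X)$, where $p(X)=\sum_{x\in X}p_x$. A bundle that maximizes $u_p$ is a *$p$-demand*. When prices move from $p$ to $q$, we write $\Delta_x:=q_x-p_x$. Symmetric difference is denoted by $\oplus$.

**Definition 2.1.** A valuation is **$s$-GS** if, whenever $q\ge p$ and $P$ is a $p$-demand, some $q$-demand contains all but at most $s$ of the items $x\in P$ with $\Delta_x=0$. It is **GS** if it is 0-GS.

**Definition 2.2.** A valuation is **$s$-DDF** if, for all $p,q$, every $p$-demand $P$, every $q$-demand $Q$ and every $\theta\ge0$:
$$|Q\cap Z|\le|P\cap Z|+s,\qquad\text{where } Z=\{x:\Delta_x>\theta\}.$$

This is a counting form of the property in [15]. Exchanging $p$ and $q$ gives the corresponding statement about items that became cheaper.

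**Definition 2.3.** An **observation** of $u$ is a pair $(p,P)$ in which $P$ is a $p$-demand of $u$. The **error** of a valuation $u'$ on $(p,P)$ is the minimum of $|P\oplus Q|$ over all $p$-demands $Q$ of $u'$.

Given a nonempty family of *feasible* bundles that is closed under taking subsets, its *rank valuation* assigns to each bundle the size of its largest feasible subset. The family is a *matroid* if, for all feasible $X,X'$ with $|X|<|X'|$, some item of $X'\setminus X$ can be feasibly added to $X$.

We use two standard facts about matroids (see [12]). Their rank valuations are GS. Also, the greedy algorithm finds a feasible bundle of maximum weight. This algorithm scans all positive-weight items, and possibly some zero-weight items, in weakly decreasing order of weight, and accepts every item that keeps the bundle feasible.

## 3. Counting the Demand-Flow

**Lemma 3.1** (Fujishige and Yang [6]). *A valuation $u$ is GS if and only if, for all bundles $X,Y$ and every $x\in X\setminus Y$, there is $Y'\subseteq Y\setminus X$ with $|Y'|\le1$ such that*
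$$u\big((X\setminus\{x\})\cup Y'\big)+u\big((Y\setminus Y')\cup\{x\}\big)\ge u(X)+u(Y).$$

The next lemma combines the theorem of [15] with the law of aggregate demand [8]. We include a proof because we need it when the agent is indifferent between bundles.

**Lemma 3.2.** *Every GS valuation is 0-DDF.*

*Proof.* Take $p,q,P,Q,\theta,Z$ as in Definition 2.2. Increase $\theta$ slightly, so that no $\Delta_x$ equals $\theta$. Decrease $p$ slightly on $P$ and increase it slightly outside $P$, and do the same with $q$ and $Q$. Now $P$ and $Q$ are unique demands, and $Z$ is unchanged.

Let $p'_x=p_x+\theta$ for $x\in Z$, and $p'_x=q_x$ otherwise. We move from $p$ to $p'$, and then reach $q$ by raising the prices in $Z$ one at a time. After a further generic perturbation of $p$ and $q$, all these price-vectors have unique demands. We show that no move increases the number of demanded items in $Z$.

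**The first move.** Let $P'$ be the $p'$-demand, and suppose $x\in(P'\setminus P)\cap Z$. Apply Lemma 3.1 to $P',P,x$. The first new bundle is strictly worse than $P'$ at $p'$, and the second is strictly worse than $P$ at $p$. Adding these inequalities gives $p'(Y')-p(Y')>p'_x-p_x=\theta$. This is impossible, since $|Y'|\le1$ and no price rose by more than $\theta$.

**A later move.** Only the price of one item $x\in Z$ rises. If the demand changes from $X$ to $Y\ne X$, then $x\in X\setminus Y$. Apply Lemma 3.1 to $X,Y,x$. Since $X$ is optimal at the old prices, $(X\setminus\{x\})\cup Y'$ is at least as good as $Y$ at these prices. Neither bundle contains $x$, so this is also true at the new prices. Hence $Y=(X\setminus\{x\})\cup Y'$, so one item of $Z$ was replaced by at most one item. ∎

This lemma does not survive a single exception.

**Theorem 1.** *For every $n\ge1$ there is a valuation on $m=3n$ items that is 1-GS, but is not $s$-DDF for any $s<m/3$.*

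*Proof.* Let $\sigma(X)$ be the total size of the boxes $X$ in Example 1.1, and let $u(X)=\min(2n,\sigma(X))$. The two demands in the example are unique, since in each case Carol fills her need exactly with the boxes that are cheapest per unit. Taking $\theta=0.2$ shows that $u$ is not $s$-DDF for $s<n$.

Now let $q\ge p$, let $P$ be a $p$-demand, and choose a $q$-demand $Q$ that maximizes $|P\cap Q|$. Suppose $P\setminus Q$ has two items with unchanged prices. Then it has a subset $X'$ with unchanged prices and $\sigma(X')=2$.

If $\sigma(Q\setminus P)\ge2$, choose $Y'\subseteq Q\setminus P$ with $\sigma(Y')=2$. Otherwise let $Y'=Q\setminus P$. The difference $d=\sigma(X')-\sigma(Y')$ is 0 in the first case, and satisfies $0<d\le\sigma(P)-\sigma(Q)$ in the second.

Put $P'=(P\setminus X')\cup Y'$ and $Q'=(Q\setminus Y')\cup X'$. Since $u$ is concave in $\sigma$, we have $u(P')+u(Q')\ge u(P)+u(Q)$. Therefore
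$$u_q(Q')-u_q(Q)\ \ge\ u_p(Q')-u_p(Q)\ \ge\ u_p(P)-u_p(P')\ \ge\ 0 .$$
So $Q'$ is a $q$-demand with a larger intersection with $P$, a contradiction. ∎

## 4. A Graph with Many Edges and No Short Cycles

The main construction is based on a graph. Each vertex will be a price-vector, and each edge a small violation of Lemma 3.2. A GS valuation must make an error at one end of every edge. In a small subgraph the errors can be spread so that each vertex receives only a few. In the whole graph they cannot.

Fix an odd integer $k\ge5$. In Sections 4–6, all constants depend only on $k$, and $n$ is sufficiently large. Two words in $\{0,1\}^n$ are *adjacent* if their Hamming distance is exactly $k$. A word is *even* or *odd* according to its number of ones, so every edge joins an even word to an odd word. Let
$$L:=\left\lfloor n^{1-3/k}/(2k)\right\rfloor .$$

**Lemma 4.1.** *There are a constant $c_0>0$, a nonempty set $V\subseteq\{0,1\}^n$ and a set $E^*$ of edges within $V$ such that:*

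*(a) Distinct words of $V$ are at distance at least $k$.*

*(b) $|E^*|\ge c_0n|V|$, and edges of $E^*$ with a common endpoint flip disjoint sets of coordinates.*

*(c) For every $W\subseteq V$ with $|W|\le2^L$, each edge within $W$ (whether or not in $E^*$) can be assigned to one of its endpoints, so that every vertex receives at most two edges.*

*Proof.* Sample each word independently with probability $\rho=1/(4(k+1)n^{k-1})$.

Consider an edge, and let $I$ be the set of coordinates it flips. A third word *spoils* the edge if, for one of the endpoints $v$, it is either at distance less than $k$ from $v$, or adjacent to $v$ and different from $v$ in a coordinate of $I$. There are at most $2(k+1)n^{k-1}$ spoilers. Call the edge *good* if both endpoints are sampled and no spoiler is. This has probability at least $\rho^2/2$. So, for a suitable $c_0>0$, the expected number of good edges is at least
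$$2^{n-1}\binom nk\frac{\rho^2}{2}\ \ge\ 2c_0\,n\,2^n\rho .$$
Good edges with a common endpoint flip disjoint sets of coordinates. In particular, each word lies on at most $n$ good edges.

Call a cycle *short* if its length is $2\ell$ with $2\le\ell\le L$. A cycle of length $2\ell$ through a given word can be encoded by a sequence of $2\ell k$ coordinates, in which each coordinate occurs an even number of times. By pairing equal entries, there are at most $(2\ell kn)^{\ell k}$ such sequences. So, given that a word is sampled, the probability that it lies on a short cycle of sampled words is at most
$$\sum_{\ell=2}^{L}(2\ell kn)^{\ell k}\rho^{2\ell-1}\ \le\ \sum_{\ell=2}^{L}n^{k-1}\big((2\ell k)^kn^{2-k}\big)^\ell .$$
The terms with $\ell<k$ are $O(n^{3-k})$. By the choice of $L$, the expression in the large parentheses is at most $1/n$, so the other terms sum to $O(1/n)$. The probability is therefore $o(1)$.

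Let $G$ be the number of good edges, $F$ the number of words on short sampled cycles, and $T$ the number of sampled words. The expectation of $G-nF-c_0nT$ is positive, so we may fix an outcome in which this quantity is positive. Let $E^*$ consist of the good edges with no endpoint on a short sampled cycle, and let $V$ be the set of their endpoints. Then (a) and (b) hold, and $V$ contains no cycle of length at most $2L$.

A subgraph with minimum degree at least 3 therefore has more than $2^L$ vertices, since the non-backtracking paths of length $L$ from a fixed vertex end at distinct vertices. So every nonempty subset of $W$ has a vertex with at most two neighbors in that subset. To obtain (c), repeatedly remove such a vertex and assign its remaining edges to it. ∎

Next, we represent the vertices by sets of only $O(n)$ items, so that adjacency becomes inclusion.

**Lemma 4.2.** *There are integer constants $t$, $R\ge4$ and $\Lambda\ge100R$ with the following property. Put $N=\Lambda n$ and $M_0=\{1,\dots,N\}\times\{0,1\}^t$, and call each set $\{i\}\times\{0,1\}^t$ a column. There are sets $S_v\subseteq M_0$ for even $v\in V$, and $B_w\subseteq M_0$ for odd $w\in V$, such that:*

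*(a) In every column, $S_v$ has exactly one item and $B_w$ has at least $2R$ items.*

*(b) If $v,w$ are adjacent then $S_v\subseteq B_w$. Otherwise $|S_v\setminus B_w|\ge N/3$.*

*(c) $|S_v\cap S_{v'}|\le N/(4R)$ for $v\ne v'$.*

*(d) $|B_w\cap B_{w'}|\le(R-1)N$ for $w\ne w'$.*

*Proof.* We first construct one column. Throw the $n$ coordinates independently and uniformly into $t$ buckets. For a word $v$, let $\varphi(v)\in\{0,1\}^t$ list the parities of $v$ in the buckets. Let $\beta(w)$ be the Hamming ball of radius $k$ around $\varphi(w)$.

If two words are at distance $d$, the sum of their images modulo 2 is the endpoint of a $d$-step simple random walk on $\{0,1\}^t$ that starts at the origin. So $\varphi(v)\in\beta(w)$ whenever $v,w$ are adjacent. All other pairs of distinct words in $V$ have $d\ge k+1$. For them, we condition on all but the last $k+1$ steps, and estimate as $t$ grows.

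We use the fact that at most $h^ht^{h/2}$ walks of length $h\ge1$ join two given points. Indeed, besides the directions in which the two points differ, such a walk uses at most $h/2$ directions. Once these are chosen, each step has at most $h$ options.

**Case 1: $v$ is even, $w$ is odd, and they are not adjacent.** If the walk is at distance more than $2k+1$ from the origin before its last $k+1$ steps, it ends at distance more than $k$. Otherwise, each of these steps moves away from the origin with probability at least $1-(3k+2)/t$. So for large $t$, $\varphi(v)\notin\beta(w)$ with probability at least $1/2$.

**Case 2: $v\ne v'$ are even.** The equality $\varphi(v)=\varphi(v')$ prescribes the endpoint of the last $k+1$ steps. Its probability is $O(t^{(k+1)/2})/t^{k+1}=O(t^{-(k+1)/2})$.

**Case 3: $w\ne w'$ are odd.** The points of $\beta(w)\cap\beta(w')$ correspond to pairs $(y,y')$ of vectors, with at most $k$ ones each, that sum to $\varphi(w)+\varphi(w')$. Append the directions of $y$ and of $y'$ to the last $k+1$ steps. This gives a walk of length at most $3k+1$ with prescribed endpoints, and each walk arises in $O(1)$ ways. So the expected size of the intersection is $O(t^{(3k+1)/2})/t^{k+1}=O(t^{(k-1)/2})$.

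Now fix a large perfect square $t$ and put $R=t^{k/2}$. The probability in Case 2 is then at most $1/(8R)$, the expectation in Case 3 is at most $R-2$, and $|\beta(w)|\ge\binom tk\ge2R$.

Construct $N$ columns independently, and in each column put $\varphi(v)$ into $S_v$ and $\beta(w)$ into $B_w$. Part (a) and the inclusion in (b) always hold. By Hoeffding's inequality, each of the at most $4^n$ remaining inequalities fails with probability at most $e^{-\gamma N}$, for a constant $\gamma>0$. If $\Lambda$ is large enough, they all hold together with positive probability. ∎

## 5. The Valuation

Given a large $m$, let $n=\lfloor m/(2^t\Lambda+2)\rfloor$. The items are those of $M_0$, together with a set $J$ of *markers* that brings the total to $m$. Then $2n\le|J|\le3n$. We name $2n$ of the markers $(a,b)$, for $a\in\{1,\dots,n\}$ and $b\in\{0,1\}$. Put $r:=RN$.

We will need several families of feasible bundles, which differ only in the vertices they use and in their markers.

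**Definition 5.1.** A **system** consists of a set $W\subseteq V$, a bundle $A_v$ with $A_v\setminus J=S_v$ for each even $v\in W$, and a bundle $H_w$ with $H_w\setminus J=B_w$ for each odd $w\in W$. Write $A_U:=\bigcup_{v\in U}A_v$. A bundle $X$ is **feasible** if:

- (F1) $|X|\le r$;
- (F2) $|A_U\setminus X|\ge n|U|$ for every set $U$ of even vertices of $W$ with $1\le|U|\le2R$;
- (F3) $|X\cap H_w|\le r-n$ for every odd $w\in W$.

Every constraint has the form $|X\cap K|\le b$, for a *constraint-set* $K$ and a *capacity* $b$. In (F2), $K=A_U$ and $b=|A_U|-n|U|$. A constraint is *tight* if it holds with equality. The empty bundle is feasible, since $N\ge2Rn$.

**Definition 5.2.** For even $v$ and odd $w$, let
$$J_v:=\{(a,v_a):1\le a\le n\},\qquad J_w:=\{(a,1-w_a):1\le a\le n\}.$$
The **original system** has $W=V$, $A_v=S_v\cup J_v$ and $H_w=B_w\cup(J\setminus J_w)$. Our agent's valuation $u$ is its rank valuation.

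In the original system, if $v$ and $w$ are adjacent then $A_v$ is almost contained in $H_w$. The exceptions are the $k$ markers
$$Z_{vw}:=A_v\setminus H_w=J_v\cap J_w=\{(a,v_a):v_a\ne w_a\}.$$

Although there are many constraints, only a few matter at any one bundle.

**Definition 5.3.** Let $|X|\le r$. An even $v\in V$ is **active** at $X$ if $|S_v\setminus X|\le N/10$. An odd $w\in V$ is **active** at $X$ if $|X\cap B_w|\ge r-N/10$. A constraint is **local** at $X$ if all the vertices it involves are active. In particular, (F1) is local.

**Lemma 5.1.** *Let $|X|\le r$.*

*(a) Fewer than $2R$ even vertices and at most one odd vertex are active. An active even vertex and an active odd vertex are always adjacent.*

*(b) In every system, $X$ satisfies each non-local constraint with slack at least $n$.*

*Proof.* (a) We use Lemma 4.2. If $2R$ even vertices were active, then
$$|X|\ge2R\cdot\frac{9N}{10}-\binom{2R}{2}\frac N{4R}>r.$$
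If two odd vertices were active, then $|X|\ge2(r-N/10)-(r-N)>r$. If a non-adjacent even and odd vertex were active, then $|X|\ge(r-N/10)+(N/3-N/10)>r$.

(b) If $U$ contains an inactive vertex, then $|A_U\setminus X|>N/10\ge10Rn\ge n|U|+n$. If $w$ is inactive, then $|X\cap H_w|<r-N/10+3n\le r-2n$. ∎

**Lemma 5.2.** *Let $X$ be feasible in some system, and let the constraints of $U$ and $U'$ be tight at $X$. Then the constraint of $U\cup U'$ is tight. Moreover, if $y\in(A_U\cap A_{U'})\setminus X$, then $y\in A_{U\cap U'}$ and the constraint of $U\cap U'$ is tight.*

*Proof.* By Lemma 5.1, $|U\cup U'|<2R$, so (F2) applies to it. With $A_\emptyset=\emptyset$, we get
$$\begin{aligned}n|U|+n|U'|&=|A_{U\cup U'}\setminus X|+|(A_U\cap A_{U'})\setminus X|\\&\ge|A_{U\cup U'}\setminus X|+|A_{U\cap U'}\setminus X|\\&\ge n|U\cup U'|+n|U\cap U'|.\end{aligned}$$
The two ends are equal, so both inequalities are equalities. ∎

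**Lemma 5.3.** *If a system has $A_v\subseteq H_w$ for every edge $vw$ within $W$, then its feasible bundles form a matroid.*

*Proof.* Let $X,X'$ be feasible with $|X|<|X'|$. Then (F1) is not tight at $X$. If no constraint is tight, any item can be added to $X$.

Otherwise, one tight constraint-set $K$ contains all the others. Indeed, if some $H_w$ is tight, we can take $K=H_w$, by Lemma 5.1 and the assumed inclusions. If not, we take $K=A_U$ for the largest tight $U$, which exists by Lemma 5.2.

Since $|X'\cap K|\le|X\cap K|$, some item of $X'$ lies outside $X\cup K$. It belongs to no tight constraint-set, so it can be added to $X$. ∎

Finally, we describe the demands of a rank valuation.

**Lemma 5.4.** *Give each item the weight $\omega_x=1-\max(p_x,0)$. The $p$-demands of a rank valuation are exactly the bundles $X\cup X_0$, where $X$ is a feasible bundle of maximum weight, and $X_0$ consists of all negatively priced items and any set of zero-priced items.*

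*Proof.* For every bundle $P$ and every feasible $X\subseteq P$,
$$|X|-p(P)\le\omega(X)+\sum_{x\in M}\max(-p_x,0).$$
Equality holds exactly when $P$ contains all negatively priced items, and no positively priced item outside $X$. Now maximize over $X$ and $P$. ∎

## 6. Explaining a Limited Number of Observations

**Lemma 6.1.** *There is a constant $C$ such that, for every list of at most $2^L/(2R)$ observations of $u$, some matroid rank valuation has error at most $C$ on each of them.*

*Proof.* Write each observed bundle as $X\cup X_0$, as in Lemma 5.4. Let $W$ be the set of vertices that are active at one or more of these bundles $X$. By Lemma 5.1, $|W|\le2^L$. Assign the edges within $W$ to their endpoints as in Lemma 4.1(c).

Restrict the original system to $W$ and repair it as follows. If an edge $vw$ is assigned to its even end $v$, delete $Z_{vw}$ from $A_v$. If it is assigned to its odd end $w$, add $Z_{vw}$ to $H_w$. By Lemma 5.3, the *repaired system* is a matroid.

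Fix one observation, with its weights $\omega$ and its bundle $X$. By Lemma 5.4, it suffices to find a maximum-weight bundle $Y$ of the repaired system with $|X\oplus Y|\le C$, since $Y\cup X_0$ is then a demand of the matroid rank valuation.

Let $D$ be the union of the sets $Z_{vw}$, over all edges assigned to vertices active at $X$. Then $|D|\le4kR$. At most $h:=4^R$ constraints are local at $X$. Each of them has an original form $(K,b)$ and a repaired form $(K',b')$, with
$$K\setminus D=K'\setminus D,\qquad|b-b'|\le|D|.\tag{1}$$

List the items of $X$, and all other items of positive weight, in weakly decreasing order of weight. Break ties in favor of $X$. Since $X$ has maximum weight, no listed item has negative weight. Scan the list, accepting an item whenever the *local repaired* constraints allow it, and let $Y$ be the result.

**Step 1: Every listed item $y\notin X\cup D$ lies in an original constraint-set $K$, tight at $X$, such that all items of $(X\cap K)\setminus D$ precede $y$.**

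Since $\omega_y>0$, the bundle $X\cup\{y\}$ is infeasible, so $y$ lies in some tight constraint-set. If it lies in a tight $A_U$, let $K$ be the smallest such set, which exists by Lemma 5.2. Otherwise, if it lies in a tight $H_w$, let $K=H_w$. Otherwise, (F1) is tight and we let $K=M$.

If an even $v$ and an odd $w$ are both active, then they are adjacent and their edge was assigned to one of them. Hence $A_v\setminus D\subseteq H_w$. It follows that $K\setminus D$ is contained in every tight constraint-set that contains $y$.

So, for every $x\in(X\cap K)\setminus D$, replacing $x$ by $y$ keeps $X$ feasible. Therefore $\omega_x\ge\omega_y$, and $x$ precedes $y$.

**Step 2: $|X\oplus Y|\le2^{h+1}|D|$.**

Call the items of $(X\oplus Y)\setminus D$ *mismatches*. Say that a local constraint is *closed* at a position in the list if at least one of the following holds:

- (i) its original form is tight at $X$, and all items of $(X\cap K)\setminus D$ precede this position;
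- (ii) the items accepted before this position already fill $K'$ to its capacity $b'$.

Every mismatch lies in a constraint that is closed at its position. For items of $Y\setminus X$ this follows from Step 1, as tight constraints are local. For items of $X\setminus Y$ it is the reason they were rejected.

Suppose a constraint first becomes closed at position $i$, and that $e$ mismatches precede $i$. We claim that it contains at most $e+2|D|$ mismatches from position $i$ onwards.

In case (i), $X$ has at least $b-|D|$ items in $K\setminus D$, all before $i$. So $Y$ has at least $b-|D|-e$ items there before $i$. By (1), it has at most $b'-(b-|D|-e)\le e+2|D|$ more. Case (ii) is the same, with the roles of $(X,K,b)$ and $(Y,K',b')$ exchanged.

Number the constraints that ever close, in the order in which they close. Let $e_j$ count the mismatches in the $j$-th one, from its closing position onwards. Every mismatch before that position is counted by an earlier constraint. So
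$$e_j\le2|D|+e_1+\dots+e_{j-1}.$$
Hence there are at most $2|D|(2^h-1)$ mismatches. Adding the items of $D$ proves Step 2. We set $C:=2^{h+1}\cdot4kR$.

**Step 3: $Y$ has maximum weight in the repaired system.**

For large $n$ we have $C\le n$. By Lemma 5.1(b) and Step 2, $Y$ also satisfies all non-local repaired constraints, and so do its subsets. Enforcing these constraints during the scan would therefore change no decision. So $Y$ is the output of the greedy algorithm in the repaired matroid. ∎

## 7. Local Fit without Global Fit (Main Result)

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there are constants $C,c>0$ such that, for all sufficiently large $m$, there is a valuation $u$ on $m$ items with the following properties.*

*(a) For every list of at most $2^{m^{1-\varepsilon}}$ observations of $u$, some GS valuation has error at most $C$ on each of them. In particular, $u$ is $2C$-DDF.*

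*(b) There is a finite list of observations of $u$, all with positive prices, on which every GS valuation has average error at least $cm$.*

*Proof.* Choose an odd $k\ge5$ with $3/k<\varepsilon$, and let $u$ be the valuation of Definition 5.2.

(a) Since $n=\Theta(m)$, we have $2^{m^{1-\varepsilon}}\le2^L/(2R)$ for large $m$. So Lemma 6.1 gives the first claim. For the second, apply the first claim to two observations and use Lemma 3.2.

(b) We define one observation for each vertex of $V$. All prices are positive, so by Lemma 5.4 the demands are the feasible bundles of maximum weight.

**Even vertices.** Let $p^v$ equal $1/4$ on $S_v$, $1/2$ on $J_v$, and $2$ elsewhere. Only the items of $A_v$ have nonnegative weight, and by (F2) a feasible bundle has at most $N$ of them. The best $N$ are those of $S_v$.

The bundle $S_v$ is feasible. It satisfies (F1) and (F3) because $N\le r-n$. It satisfies (F2) because it misses $n$ items of $A_v$, and at least $N-N/(4R)\ge2Rn$ items of every other $A_{v'}$. So $P_v:=S_v$ is a $p^v$-demand, and it contains no marker.

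**Odd vertices.** Let $p^w$ equal $1/4$ on $H_w$, $3/4$ on $J_w$, and $2$ elsewhere. By (F3), no feasible bundle has weight above $\frac34(r-n)+\frac14n$.

Let $P_w$ consist of $J_w$ together with $r-n$ items of $B_w$ taken outside the first $2Rn$ columns. There are enough such items, by Lemma 4.2(a). This bundle attains the upper bound on the weight, and satisfies (F1). It satisfies (F2) because it misses at least $2Rn$ items of every $S_v$. It satisfies (F3) for $w$ with equality, and for $w'\ne w$ because
$$|P_w\cap H_{w'}|\le|B_w\cap B_{w'}|+n\le r-N+n\le r-n.$$
So $P_w$ is a $p^w$-demand, and it contains all of $J_w$.

**Counting errors.** Let $u'$ be any GS valuation, and choose any demand of $u'$ at each of these price-vectors. Denote them by $Q_v$ and $Q_w$.

Consider an edge $vw\in E^*$, and move from $p^v$ to $p^w$. The prices in $Z_{vw}$ rise from $1/2$ to $3/4$. No other price rises, since the rest of $A_v$ lies in $H_w$, and the items outside $A_v$ already had the highest price. Lemma 3.2 with $\theta=0$ gives $|Q_w\cap Z_{vw}|\le|Q_v\cap Z_{vw}|$. Since $P_v$ avoids $Z_{vw}$ and $P_w$ contains it,
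$$|(P_v\oplus Q_v)\cap Z_{vw}|+|(P_w\oplus Q_w)\cap Z_{vw}|=|Q_v\cap Z_{vw}|+k-|Q_w\cap Z_{vw}|\ge k.$$

By Lemma 4.1(b), the edges of $E^*$ at any one vertex have disjoint sets $Z_{vw}$. So, when we sum over $E^*$, no error is counted twice. The total error on the $|V|$ observations is at least $k|E^*|\ge kc_0n|V|$. The average is at least $kc_0n$, which is at least $cm$ for a suitable constant $c>0$. ∎

## 8. Remarks

The number of observations in Theorem 2(a) cannot be improved much. Suppose *any* valuation satisfies part (b) with some constant $c$, and let $C$ be a constant. For each GS valuation $u'$, consider the observations in the list on which its error exceeds $C$. For large $m$, they form at least a $c/2$ fraction of the list.

Whether an observation belongs to this set is determined by the signs of at most $4^m$ affine functions of the $2^m$ values of $u'$. Thus $s\ge2^m$ observations admit at most $(O(s2^m))^{2^m}$ membership patterns, and these sets have VC-dimension $O(m2^m)$. The net theorem of Haussler and Welzl [9] says that, in a family of VC-dimension $d$, all sets of measure at least $\delta$ can be hit by $O((d/\delta)\log(d/\delta))$ points. So there are $2^{m+O(\log m)}$ observations that no GS valuation explains up to $C$ items each. We do not know whether part (a) can hold with $2^{\Omega(m)}$ observations.

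Our constant $C$ is very large and grows as $\varepsilon$ decreases. We leave open whether it can be made independent of $\varepsilon$. Also, unlike Carol's valuation, the valuation in Theorem 2 is not submodular, and we do not know whether the theorem holds for a submodular one.
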